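\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\dist}{\operatorname{dist}}

\title{Gradients without Gr\"onwall:\\ Polynomial-Time Adjoints for Diffusion SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

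\begin{abstract}
Guiding or fine-tuning a diffusion model by gradient descent requires solving an adjoint equation along a sampled trajectory.
Error bounds for adjoint solvers rest on Gr\"onwall's inequality and are exponential in $T$, the regularity constant of the drift multiplied by the length of the time interval.
We remove this exponential factor for diffusion SDEs.
For every additive-noise SDE in $\R^d$ with bounded analytic drift, $N$ steps of an exponential integrator that freezes the state recover the adjoint along the same trajectory with \textit{relative} error $\mathrm{poly}(d,T,\log N,1/\delta)/N$, with probability $1-\delta$.
No contractivity, hyperbolicity or bracket condition is assumed, and the gradient may be exponentially large or exponentially small.
When the score is exact, ordinary backpropagation through DDPM satisfies the same bound for every data distribution of bounded support.
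The proof combines an anti-concentration inequality, obtained from Brownian scaling and subharmonicity, with a determinant argument that reduces all time steps to polynomially many stopping times.
Lastly, we show that exponentially many steps can be necessary if one drops the noise, the analyticity or, for backpropagation, the exactness of the score.
\end{abstract}

\section{Introduction}

Diffusion models~\cite{ddpm,song} generate a sample by integrating a differential equation from noise to data.
Many methods of guidance and fine-tuning differentiate a loss on the sample through this equation~\cite{adjointdeis,adjointmatching}.
Blasingame and Liu~\cite{adjointdeis} observed that the adjoint of a diffusion SDE obeys a linear ODE.
They built exponential integrators for it, called AdjointDEIS, and established their orders of convergence for the probability flow ODE.

An order of convergence does not say how many steps are needed.
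If the drift is $L$-Lipschitz on a time interval of length $S$, the standard analysis gives a constant that is exponential in $T=LS$.
For data in a ball of radius $R$, generated down to noise level $\sigma$, this exponent is of order $R^2/\sigma^2$.
For \textit{sampling}, Girsanov's theorem avoids the exponential, and polynomially many steps suffice for all data~\cite{chen,benton}.
That argument does not reach the gradient, because no noise enters the adjoint equation directly.
Nor can one outrun the exponential by raising the order of the solver: the grid values of a Brownian path limit the order to one in general~\cite{clark}.

The difficulty is real.
The gradient is a long product of non-commuting matrices applied to a vector, and an error made at one step may later be stretched exponentially more than the gradient itself.
We show that, along Brownian paths and for suitable solvers, this does not happen to the errors that the solver actually makes.

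\subsection{Contributions}

First, we prove that the pathwise gradient of any additive-noise SDE with bounded analytic drift can be computed to relative accuracy $\eps$ with $\mathrm{poly}(d,T,1/\delta)\cdot\tilde O(1/\eps)$ vector-Jacobian products (Theorem~\ref{thm:learned}).
Next, we prove that for exact scores plain backpropagation through DDPM achieves this, for every data distribution of bounded support (Theorem~\ref{thm:exact} and Corollary~\ref{cor:sampler}).
To our knowledge, these are the first polynomial bounds on pathwise gradient error that assume no stability of the dynamics.
Finally, we give three examples in which the cost is exponential (Proposition~\ref{prop:lower}).
In one of them, the same solver, drift and loss need exponentially many steps without noise and polynomially many with it.

\subsection{Diffusion Models}

Let $x_t=\alpha_tx_0+\sigma_t\xi$, with $x_0\sim p_{\mathrm{data}}$ and $\xi\sim\mathcal N(0,I)$, be the noised data.
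We use the signal-to-noise ratio $s=\alpha_t^2/\sigma_t^2$ as time and $y_s=\alpha_tx_t/\sigma_t^2$ as state.
In these variables, which are those of stochastic localization~\cite{eldan,montanari}, the reverse-time SDE is
\begin{equation}\label{eq:sde}
\rmd y_s=b(s,y_s)\,\rmd s+\rmd W_s,\qquad s\in[s_{\min},s_{\max}].
\end{equation}
Here $W$ is a standard Wiener process in $\R^d$ and $b$ is the model's prediction of the clean sample.
The initial state is independent of $W$ and otherwise arbitrary.
The score is \textit{exact} when
\begin{equation}\label{eq:exact}
b(s,y)=\nabla_y\log\int e^{y\cdot x-s|x|^2/2}\,p_{\mathrm{data}}(\rmd x).
\end{equation}

Fix a grid $s_{\min}=s_0<\dots<s_N=s_{\max}$, with steps $h_n=s_{n+1}-s_n$ and $h=\max_nh_n$.
The DDPM sampler~\cite{ddpm}, with its posterior choice of variance, is the Euler--Maruyama scheme for~\eqref{eq:sde}:
\begin{equation}\label{eq:ddpm}
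\hat y_{n+1}=\hat y_n+h_nb(s_n,\hat y_n)+\sqrt{h_n}\,\xi_n,\qquad \xi_n\sim\mathcal N(0,I).
\end{equation}

\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\cond(P)=\|P\|\|P^{-1}\|$.
The letters $C,c$ denote positive absolute constants that may change from line to line.

\section{Adjoint Diffusion SDEs}

\textbf{Problem statement.}
Let $\mathcal L$ be any differentiable loss, and let $A=(\partial b/\partial y)^\top$.
The adjoint state $a(s)=\partial\mathcal L(y_{s_{\max}})/\partial y_s$ solves~\cite{li,adjointdeis}
\begin{equation}\label{eq:adjoint}
\frac{\rmd a}{\rmd s}=-A(s,y_s)\,a,\qquad a(s_{\max})=\nabla\mathcal L(y_{s_{\max}}).
\end{equation}
Given the recorded states $y_{s_0},\dots,y_{s_N}$, we seek $\hat a_n$ with $|\hat a_n-a(s_n)|\le\eps|a(s_n)|$.
A bound of this kind controls both the direction and the length of the gradient.
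It does not depend on our choice of variables, since $\partial\mathcal L/\partial x_t$ is a scalar multiple of $a(s)$.

\subsection{Numerical Solvers}

Both solvers start from $\hat a_N=\nabla\mathcal L(y_{s_N})$.

\textbf{Frozen-state solver.}
Let $\hat a_n=u(s_n)$, where
\begin{equation}\label{eq:frozen}
\frac{\rmd u}{\rmd s}=-A(s,y_{s_n})\,u,\qquad u(s_{n+1})=\hat a_{n+1}.
\end{equation}
Only the state is frozen; the time argument is not.
For an autonomous drift the step is $\hat a_n=e^{h_nA(y_{s_n})}\hat a_{n+1}$.

\textbf{Backpropagation.}
Differentiating~\eqref{eq:ddpm} at the recorded states gives
\begin{equation}\label{eq:backprop}
\hat a_n=\big(I+h_nA(s_n,y_{s_n})\big)\hat a_{n+1}.
\end{equation}

\subsection{Convergence for Learned Models}

\begin{assumption}\label{ass}
The drift $b$ is continuous and is differentiable in $y$.
The matrix field $A$ extends holomorphically, with $\|A\|\le L$, to
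\[
\big\{(s,y)\in\C\times\C^d:\ \dist(s,[s_{\min},s_{\max}])<1/L,\ \ |\im y|<1/\sqrt L\big\}.
\]
\end{assumption}

The assumption survives any increase of $L$, so we take $T:=L(s_{\max}-s_{\min})\ge1$.
It holds with some $L$, for example, for every feed-forward network with input $(s,y)$ and $\tanh$ or SiLU activations.
Let $\mathcal B$ be the event that $|b(s,y_s)|\le\sqrt L$ for all $s$.
If the drift is bounded by $\sqrt L$, then $\mathcal B$ always occurs.

\begin{theorem}[Polynomial relative error]\label{thm:learned}
There is an absolute constant $C$ with the following property.
Let Assumption~\ref{ass} hold, let $\delta\in(0,\frac12]$, and suppose that
\begin{equation}\label{eq:eps}
\eps:=\Gamma^C\,Lh\le1,\qquad\text{where}\quad\Gamma:=\frac{d\,T\log(eN)}{\delta}.
\end{equation}
Then on $\mathcal B$, outside an event of probability at most $\delta$, the frozen-state solver satisfies
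\begin{equation}\label{eq:main}
|\hat a_n-a(s_n)|\le\eps\,|a(s_n)|\qquad\text{for all }n=0,\dots,N.
\end{equation}
This remains true when each step~\eqref{eq:frozen} is computed by the method of Appendix~\ref{app:impl}, which uses $O((T+\log N)^2)$ vector-Jacobian products.
\end{theorem}

The proof is in Appendices~\ref{app:anti} and~\ref{app:main}.
On a uniform grid $Lh=T/N$, so relative error $\eps$ is reached with
\[
N=(dT/\delta)^{C}\,\eps^{-1}\log^C(e/\eps)
\]
steps.
Up to logarithms this is the classical first-order rate, now with a polynomial constant.
Applying the theorem to the $d$ coordinate losses gives the whole Jacobian of the stochastic flow, with relative error $\eps$ in Frobenius norm and failure probability $d\delta$.

\subsection{Convergence for Exact Scores}

For an exact score, the Jacobian of one DDPM step \textit{equals} the expected Jacobian of the SDE over that step.
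This identity allows a single vector-Jacobian product per step.

\begin{theorem}[Backpropagation for arbitrary data]\label{thm:exact}
Let $p_{\mathrm{data}}$ be any distribution on $\{|x|\le R\}$, let $b$ be given by~\eqref{eq:exact}, and take $L\ge9R^2$ with $T\ge1$.
Then Assumption~\ref{ass} holds, and for all real arguments
\begin{equation}\label{eq:bounded}
|b|\le\sqrt L,\qquad|\partial_sb|\le L^{3/2}.
\end{equation}
Under~\eqref{eq:eps}, backpropagation~\eqref{eq:backprop} satisfies~\eqref{eq:main} with probability at least $1-\delta$.
\end{theorem}

In practice the recorded states come from the sampler.
This costs only a further $\delta$ in probability.

\begin{corollary}\label{cor:sampler}
In the setting of either theorem, assume~\eqref{eq:bounded} and run the solver on the states $\hat y_n$ of DDPM.
DDPM can be coupled with a solution of~\eqref{eq:sde} having the same initial law so that, with probability at least $1-2\delta$, we have $\hat y_n=y_{s_n}$ for all $n$ and~\eqref{eq:main} holds.
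\end{corollary}

Both proofs are in Appendix~\ref{app:exact}.
The corollary is a shadowing statement.
It compares the computed gradient with that of an exact trajectory through the same states, which need not have the same Wiener increments.

\begin{remark}[Constant memory]
Suppose the score is exact and~\eqref{eq:sde} starts from the exact marginal.
Then $y$ has the law of $sx_0+W_s$, so given the later states,
$y_{s_n}\sim\mathcal N\big(\frac{s_n}{s_{n+1}}y_{s_{n+1}},\frac{s_nh_n}{s_{n+1}}I\big)$.
The states can therefore be drawn during the adjoint pass by re-noising the sample, a device also used in~\cite{havens}.
Theorem~\ref{thm:exact} then gives the gradient along a fresh trajectory ending at the same sample, with $O(1)$ stored vectors.
\end{remark}

\subsection{Scheduled Conditional Information}

If $b$ depends on a conditioning schedule $z_s$, the functional derivative of the loss with respect to $z_s$ is $(\partial_zb)^\top a(s)$.
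Since~\eqref{eq:main} holds at all grid times at once, $(\partial_zb)^\top\hat a_n$ approximates it within $\eps\|\partial_zb\|\,|a(s_n)|$ for every $n$, provided the scheduled drift meets our hypotheses.
Moreover, the proof of Theorem~\ref{thm:learned} does not use that $A$ is a Jacobian.
It thus covers the augmented adjoint $(a_x,a_z,a_\theta)$ of~\cite{adjointdeis} whenever the augmented matrix satisfies Assumption~\ref{ass}: pad $y$ with independent Brownian coordinates and let $d$ be the total dimension.

\subsection{Overview of the Proof}

\textbf{The form of the local error.}
In both theorems, a numerical step is an average of \textit{exact} propagators along nearby paths.
The local error is therefore the effect of a small detour of the trajectory.

\textbf{One time.}
Begin the remaining trajectory with a Brownian piece of duration $r^2$, and rescale the rest to fit.
For small real $r$ this barely changes the law of the path.
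Yet the resulting gradient $F(r)$ is holomorphic in $r$, and $\log|F(r)|$ exceeds $\log|F(0)|$ by at most $O(T)$.
Subharmonicity then gives $|F(r)|\le e|F(0)|$ on a disc of inverse polynomial radius, with high probability.
The Taylor coefficients of $F$ determine the effect of every detour, so every small detour has a small \textit{relative} effect.
Gr\"onwall's bound enters only through its logarithm.

\textbf{All times.}
The failure probability at one time is too large for a union bound over $N$ steps.
But the possible local errors, transported back to a common time, form an adapted family of vectors in $\R^d$.
Such a family can double the determinant of its Gram matrix only $O(d^2T)$ times.
We apply the one-time estimate at those stopping times.
Every other local error is a bounded linear combination of the ones selected there.

\section{Necessity of the Assumptions}

\begin{proposition}[Exponential lower bounds]\label{prop:lower}
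Let $d=2$ and $[s_{\min},s_{\max}]=[0,S]$, with $S$ large.
In each case below there are a drift, a deterministic initial state and a linear loss with the stated property.
\begin{enumerate}
\item[(a)] \textbf{No noise.} Assumption~\ref{ass} holds with $L=O(1)$. If $W$ is removed from~\eqref{eq:sde}, the frozen-state solver with uniform step $h\le c$ has relative error at least $che^{S}-1$.
\item[(b)] \textbf{Inexact score.} Assumption~\ref{ass} holds with $L=O(1)$. Backpropagation with uniform step $h\le1$ has relative error at least $che^{S}-1$ on every path.
\item[(c)] \textbf{Finite smoothness.} Fix $k\ge1$, and let $S$ be large in terms of $k$. The derivatives of $b$ of orders $1,\dots,k+1$ are bounded by $2$. Any function of $y_{s_0},\dots,y_{s_N}$ that estimates $a(0)$ with relative error $\frac12$, with probability $1-c$, requires $N\ge ce^{S/(2k+2)}$.
\end{enumerate}
For the drifts in (a) and (b), with the noise present, $\pr(\mathcal B)\ge1-\delta$ once $L\ge CS/\delta^2$.
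The frozen-state solver then needs only $\mathrm{poly}(S,1/\delta,1/\eps)$ steps.
\end{proposition}

The proof is in Appendix~\ref{app:lower}.
By part (a), the adjoint equations of an ODE and an SDE may be identical in form and still differ exponentially in the cost of a given solver.

\section{Related Work}

\textbf{Adjoint solvers.}
Li et al.~\cite{li} derive the stochastic adjoint and give conditions for its numerical convergence.
AdjointDEIS~\cite{adjointdeis} and the reversible solvers of~\cite{rex} come with convergence orders for a fixed model, and the dependence of the constants on the model is not their focus.
Gr\"une and Kloeden~\cite{grune} analyze solvers for general random ODEs.
Structural conditions on the data, such as strong log-concavity, give bounds on the adjoint itself~\cite{unified} and on the related Malliavin derivative~\cite{brownian}.
We neither assume nor prove such a bound.

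\textbf{Long-time approximation.}
The polynomial sampling guarantees of~\cite{chen,benton} concern the law of the state, and our Corollary~\ref{cor:sampler} borrows their use of Girsanov's theorem.
Talay~\cite{talay} and Grorud and Talay~\cite{grorud} approximate Lyapunov exponents of SDEs under non-degeneracy and ergodicity conditions, with constants that depend on the system.
Our bound is pathwise, holds at finite times, and is uniform over all drifts with the same $d$ and $T$, including those whose Jacobians are exponentially close to reducible.

\textbf{Techniques.}
Obtaining anti-concentration from a deformation that preserves a Gaussian law is an idea we take from Kane~\cite{kane}, who uses rotations; we use Brownian scaling in time.
Subharmonicity of the logarithm of a matrix product is a standard tool for quasi-periodic cocycles~\cite{gs}.
Counting the times at which a Gram determinant doubles comes from linear bandits~\cite{bandit}.
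The martingale property behind Theorem~\ref{thm:exact} is basic to stochastic localization~\cite{eldan}.

\section{Conclusion}

Pathwise gradients of analytic diffusion SDEs can be computed to relative accuracy at polynomial cost, however unstable the dynamics.
For exact scores, backpropagation through DDPM already does so for all bounded data.

\textbf{Limitations.}
The exponent $C$ is large and we have not optimized it.
We assume exact arithmetic.
For a learned network, $L$ bounds a complex extension and can exceed the real Lipschitz constant, and the gradient obtained is that of the learned SDE.
Our proof does not cover the noise-prediction solvers AdjointDEIS-1 and AdjointDEIS-2M, nor the probability flow ODE with exact scores.

\newpage
\appendix

\textbf{Organization of the appendix.}
Appendix~\ref{app:anti} bounds the relative effect of a detour at one time.
Appendix~\ref{app:main} extends the bound to all times and proves Theorem~\ref{thm:learned}.
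Appendix~\ref{app:exact} treats exact scores and the sampler, Appendix~\ref{app:lower} the lower bounds, and Appendix~\ref{app:impl} the cost of a frozen-state step.

\section{Anti-concentration of the Adjoint}\label{app:anti}

\subsection{Normalization}

Except in Appendix~\ref{app:lower}, we rescale so that $L=1$ and let time run in the direction of the adjoint.
Put $t=L(s_{\max}-s)\in[0,T]$ and $Y_t=\sqrt L\,y_s$, and replace $b$ and $A$ by $b/\sqrt L$ and $A/L$.
Then $A$ is holomorphic with $\|A\|\le1$ on
\begin{equation}\label{eq:domain}
\{\dist(t,[0,T])<1,\ |\im y|<1\},
\end{equation}
the event $\mathcal B$ says that $|b|\le1$ along the path, and $\rmd a/\rmd t=A(t,Y_t)a$.
Renumber the grid as $0=t_0<\dots<t_N=T$.
From now on $h_n$ and $h$ denote the rescaled steps.

For a path $\xi$, let $\Phi(t,t')[\xi]$ be the propagator of $\dot a=A(\cdot,\xi)a$ from $t$ to $t'\ge t$.
We omit $[\xi]$ when $\xi=Y$, and write $\Phi_n=\Phi(t_n,t_{n+1})$.
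A propagator and its inverse have norm at most $e^{t'-t}$.

\subsection{Random Holomorphic Functions}

\begin{lemma}\label{lem:sub}
Let $F$ be a random $\C^d$-valued function, holomorphic near the disc $|r|\le r_0$, with $F(0)\ne0$.
Let $u(r)=\log(|F(r)|/|F(0)|)$ and $\eta\ge0$.
Suppose that $u\le K$ on the disc, and that $\E u(r)\le\eta$ for real $r\in[-r_0,r_0]$.
Then for $0<\theta<1$,
\[
\E\sup_{|r|\le\theta^2r_0}u(r)\le\eta+4K\theta .
\]
\end{lemma}

\begin{proof}
The function $u$ is subharmonic and bounded above.
By Fatou's lemma and Fubini's theorem, so is $\E u$.
In either half of the disc, the harmonic measure of the circular arc seen from $r$ is at most $\frac4\pi\arctan(|r|/r_0)\le2|r|/r_0$.
The maximum principle therefore gives $\E u\le\eta+2K\theta$ on the circle $|r|=\theta r_0$.

Let $H$ be the Poisson integral of $u$ on that circle.
Then $u\le H\le K$ inside it, $H(0)\ge u(0)=0$, and $\E H(0)\le\eta+2K\theta$.
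For $|r|\le\theta^2r_0$, Harnack's inequality gives $K-H(r)\ge(1-2\theta)(K-H(0))$.
Hence $u(r)\le H(0)+2K\theta$ there, and we take expectations.
\end{proof}

\subsection{Iterated Integrals}

A \textit{word} is a finite string $w$ in the letters $0,1,\dots,d$.
Its weight $|w|$ counts $2$ for each letter $0$ and $1$ for each other letter.
Let $B$ be a standard Brownian motion in $\R^d$, put $B^0_t=t$, and define
\[
\mathcal I_\emptyset=1,\qquad\mathcal I_{wi}(t)=\int_0^t\mathcal I_w\circ\rmd B^i .
\]
We use two published facts.
\begin{itemize}
\item \textit{Wong--Zakai}~\cite[Chapter 13]{fv}. The Stratonovich integral $\mathcal I_w(1)$ is the $L^2$ limit of the same iterated integral along the dyadic piecewise linear interpolations of $B$.
\item \textit{Carbery--Wright}~\cite{cw}. A nonzero real polynomial $p$ of degree at most $k$ in any number of Gaussian variables satisfies $\pr(|p|\le\alpha\|p\|_2)\le Ck\alpha^{1/k}$ for all $\alpha>0$. This bound passes to nonzero $L^2$ limits of such polynomials.
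\end{itemize}

\begin{lemma}\label{lem:words}
Let $k\ge1$ and $p_t=\sum_{|w|=k}c_w\mathcal I_w(t)$ with real $c_w$.
If $\pr(|p_1|\le1)\ge\frac12$, then $|c_w|\le(Cdk)^{3k}$ for all $w$.
\end{lemma}

\begin{proof}
The two facts give $\|p_1\|_2\le(Ck)^k$.
It remains to show that $|c_w|\le(3dk^3)^{k/2}\|p_1\|_2$.

For a word $v$ let $p^v_t=\sum_wc_{wv}\mathcal I_w(t)$, a sum of the same kind with weight $k-|v|$.
In It\^o form,
\[
\rmd p_t=\sum_{i=1}^dp_t^{i}\,\rmd B^i_t+q_t\,\rmd t,\qquad q=p^{0}+\frac12\sum_{i=1}^dp^{ii}.
\]
Brownian scaling gives $\|p_t\|_2=t^{k/2}\|p_1\|_2$.

Since $q$ has weight $k-2$, induction shows that $x\mapsto\E[p_{1+x}\mid B_t,\,t\le1]$ is an $L^2$-valued polynomial of degree at most $k/2$, with derivative $q_1$ at $x=0$.
On $[0,1/k]$ its norm is at most $(1+1/k)^{k/2}\|p_1\|_2\le2\|p_1\|_2$.
Markov's inequality for polynomials of degree $n$ on an interval of length $l$ says $\sup|f'|\le(2n^2/l)\sup|f|$, and it extends to $L^2$-valued polynomials by duality.
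Hence $\|q_1\|_2\le k^3\|p_1\|_2$.

Differentiating $\|p_t\|_2^2$ at $t=1$ gives
\[
\sum_{i=1}^d\|p^i_1\|_2^2=k\|p_1\|_2^2-2\E[p_1q_1]\le3k^3\|p_1\|_2^2 .
\]
Applying this twice gives $\|p_1^{ii}\|_2\le3k^3\|p_1\|_2$, and therefore $\|p^0_1\|_2\le3dk^3\|p_1\|_2$.
Thus removing a last letter of weight $j$ multiplies the norm by at most $(3dk^3)^{j/2}$.
Removing all the letters of $w$ leaves the constant $c_w$.
\end{proof}

\subsection{A Detour at One Time}

Fix a real point $(t,y)$ and $\ell\ge1$.
For a bounded path $\xi:[0,1]\to\R^d$, let $\Psi_r[\xi]=Z(1)$, where
\[
\frac{\rmd Z}{\rmd u}=r^2A(t+r^2u,\,y+r\xi_u)Z,\qquad Z(0)=I.
\]
If $\xi,\xi'$ are bounded by $\ell$, then $\Psi_r[\xi']^{-1}\Psi_r[\xi]$ is holomorphic on $|r|<1/\ell$, with norm at most $e^2$.
Write $\partial_i=\partial/\partial y_i$.
Since $\Psi_r[\xi]=I+r^2A+r^3\sum_i(\int\xi_i)\,\partial_iA+O(r^4)$, we may define $\Delta_r$ by
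\begin{equation}\label{eq:loop}
\Psi_r[\xi']^{-1}\Psi_r[\xi]=I+r^3\sum_{i=1}^d\Big(\int_0^1(\xi-\xi')_i\,\rmd u\Big)\partial_iA(t,y)+(\ell r)^4\Delta_r[\xi,\xi'].
\end{equation}
Let $\mathcal E_r(t,y)$ consist of the $d$ matrices $\partial_iA(t,y)$ and of all $\Delta_r[\xi,\xi']$ with $\xi,\xi'$ continuous and bounded by $\ell$.
By Cauchy's estimate,
\begin{equation}\label{eq:15}
\|E\|\le2e^2\qquad\text{for }E\in\mathcal E_r(t,y),\quad0<r\le1/(2\ell).
\end{equation}

\begin{lemma}[Detours have small relative effect]\label{lem:key}
Let $\delta'\in(0,\frac12]$.
There is $\Lambda$ with $\max(2\ell,2e^4)\le\Lambda\le(2dT\ell/\delta')^C$, depending only on $d,T,\ell,\delta'$, such that the following holds.
Let $0\le t<t_+\le T$ with $1\le t_+-t\le2$, let $|y-y_+|\le\ell$, let $a\in\R^d$, and let $P$ be a real matrix with $\cond(P)\le e^{2T}$.
Let $Y$ be a Brownian bridge from $(t,y)$ to $(t_+,y_+)$, and put $Q=P\,\Phi(t,t_+)$.
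Then with probability at least $1-\delta'$,
\[
|QEa|\le\Lambda\,|Qa|\qquad\text{for all }E\in\mathcal E_r(t,y)\text{ and }0<r\le1/\Lambda .
\]
\end{lemma}

\begin{proof}
Assume $a\neq0$, and put $K=2T+5$ and $\gamma=\delta'/8$.

\textbf{Step 1: a deformation that nearly preserves the law.}
Let $\beta$ be a standard Brownian bridge on $[0,1]$.
Define $Q(\tau,x)=PZ(1)$, where $Z(0)=I$ and
\[
\frac{\rmd Z}{\rmd u}=(t_+-\tau)\,A\Big(\tau+u(t_+-\tau),\ x+u(y_+-x)+\sqrt{t_+-\tau}\,\beta_u\Big)Z .
\]
For real $(\tau,x)$, the matrix $Z(1)$ is the propagator along a bridge from $(\tau,x)$ to $(t_+,y_+)$.
So we may take $Q=Q(t,y)$.
With $B$ an independent Brownian motion on $[0,1]$, set
\[
F(r)=Q(t+r^2,\,y+rB_1)\,\Psi_r[B]\,a,\qquad u(r)=\log\frac{|F(r)|}{|F(0)|}.
\]
Note that $F(0)=Qa$.

For real $r$ with $0<|r|\le\frac14$, we have $F(r)=P\,\Phi(t,t_+)[Y^r]\,a$.
Here $Y^r$ is a Brownian motion from $y$ for time $r^2$, followed by a bridge to $y_+$.
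Given the position at time $t+r^2$, the paths $Y^r$ and $Y$ have the same law.
Their total variation distance is therefore that between
\[
\mathcal N(y,r^2I)\quad\text{and}\quad\mathcal N\Big(y+\tfrac{r^2}{t_+-t}(y_+-y),\ r^2\big(1-\tfrac{r^2}{t_+-t}\big)I\Big),
\]
which is at most $C|r|(\ell+\sqrt d)$.
The functional $\xi\mapsto\log|P\,\Phi(t,t_+)[\xi]\,a|$ takes values in an interval of length $2T+4\le K$.
Hence for these $r$,
\begin{equation}\label{eq:real}
|u(r)|\le K,\qquad\E u(r)\le CK|r|(\ell+\sqrt d).
\end{equation}

Let $\mathcal A$ be the event that $\sup|B|$ and $\sup|\beta|$ are at most $M:=6K\sqrt d/\gamma$.
Since $\E\sup|B|\le2\sqrt d$ and $\E\sup|\beta|\le4\sqrt d$, we have $\pr(\mathcal A^c)\le\gamma/K$.
On $\mathcal A$, for complex $|r|\le1/(4M)$, every argument of $A$ above lies in~\eqref{eq:domain}.
There $F$ is holomorphic and $|F(r)|\le e^3\|P\||a|$, so $u\le K$.

Put $r_0=\min\{1/(4M),\ \gamma/(CK(\ell+\sqrt d))\}$.
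By~\eqref{eq:real}, $\E[1_{\mathcal A}u(r)]\le2\gamma$ on $[-r_0,r_0]$.
Replace $F$ by the constant $F(0)$ off $\mathcal A$, and apply Lemma~\ref{lem:sub} with $\theta=\gamma/(4K)$.
With $\rho=\theta^2r_0$ we obtain
\[
\E\Big[1_{\mathcal A}\sup_{|r|\le\rho}u(r)\Big]\le3\gamma .
\]
The supremum is nonnegative.
So with probability at least $1-4\gamma$, the event $\mathcal A$ occurs and the supremum is at most $1$.
In that case the Taylor coefficients of $F$ at $0$ satisfy
\begin{equation}\label{eq:coef}
|F_k|\le e\rho^{-k}|Qa|\qquad\text{for all }k.
\end{equation}
By Fubini's theorem, outside a set of $\beta$ of probability $8\gamma=\delta'$, the bound~\eqref{eq:coef} holds with probability at least $\frac12$ over $B$.
Fix such a $\beta$ for the rest of the proof.

\textbf{Step 2: bounds on derivatives.}
On the space of triples $(\tau,x,v)$, consider the function and vector fields
\[
f=Q(\tau,x)v,\qquad V_0=\partial_\tau+(A(\tau,x)v)\cdot\nabla_v,\qquad V_i=\partial_{x_i}\quad(1\le i\le d).
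\]
They are analytic near $z=(t,y,a)$.
For a word $w=w_1\cdots w_m$ put $c_w=(V_{w_1}\cdots V_{w_m}f)(z)\in\R^d$.
If we follow the time-one flows of fields $X_1,\dots,X_m$ in this order from $z$, the value of $f$ at the endpoint has the formal Taylor series
\begin{equation}\label{eq:lie}
(e^{X_1}\cdots e^{X_m}f)(z).
\end{equation}

If $B$ is replaced by a piecewise linear path, $F(r)$ is such a value.
The fields are $X_j=r^2\tau_jV_0+r\,x_j\cdot V$, where $V=(V_1,\dots,V_d)$ and $\tau_j,x_j$ are the duration and increment of the $j$th piece.
Expanding~\eqref{eq:lie} gives $F_k=\sum_{|w|=k}c_w\mathcal I_w(1)$, with the iterated integrals taken along that path.
By Cauchy's formula, $F_k$ is continuous in $B$ for the uniform norm.
So by the Wong--Zakai theorem the identity holds almost surely for Brownian $B$.

Apply Lemma~\ref{lem:words} to the projection of $F_k$ on each unit vector, using~\eqref{eq:coef}.
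With $D=\lceil K\rceil$ and $\Lambda_0=e(CdD)^3/\rho$, we get
\begin{equation}\label{eq:jets}
|c_w|\le\Lambda_0^{|w|}|Qa|\qquad\text{for }|w|\le D .
\end{equation}

\textbf{Step 3: closed loops.}
Let $\xi,\xi'$ be bounded by $\ell$, and let $g_k$ be the Taylor coefficients of $g(r)=Q\,\Psi_r[\xi']^{-1}\Psi_r[\xi]\,a$.
With $\Lambda_1=2\sqrt d\,\ell\Lambda_0$, we claim that
\begin{equation}\label{eq:gk}
|g_k|\le4\Lambda_1^k|Qa|\qquad\text{for all }k.
\end{equation}

For $k>D$, Cauchy's estimate gives $|g_k|\le e^2\ell^k\|Q\||a|\le e^{K+1}\ell^k|Qa|$.
This suffices, because $\Lambda_1\ge e\ell$ and $k\ge K+1$.

For $k\le D$, we may assume by uniform approximation that $\xi$ and $\xi'$ are step functions.
Then $g(r)$ is the value of $f$ after going forward in time along $\xi$, backward along $\xi'$, and returning to $(t,y)$.
Since $V_1,\dots,V_d$ commute,~\eqref{eq:lie} gives the Taylor series of $g$ as
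\[
\Big(\prod_j\exp\big(r^2\tau_j\,e^{r\,x_j\cdot V}\,V_0\,e^{-r\,x_j\cdot V}\big)\,f\Big)(z).
\]
Here the $x_j$ are the successive values of the step functions and the $\tau_j$ their signed durations, so that $\sum_i|x_{j,i}|\le\sqrt d\,\ell$ and $\sum_j|\tau_j|=2$.
By~\eqref{eq:jets}, $|g_k|/|Qa|$ is at most the coefficient of $r^k$ in
\[
\exp\big(2r^2\Lambda_0^2\,e^{2r\sqrt d\,\ell\Lambda_0}\big).
\]
This series has nonnegative coefficients and is at most $e^{e/2}<4$ at $r=1/\Lambda_1$.
This proves~\eqref{eq:gk}.

Taking $k=3$, $\xi\equiv e_i$ and $\xi'\equiv0$ gives $|Q\,\partial_iA\,a|\le4\Lambda_1^3|Qa|$.
Summing over $k\ge4$ gives $|Q\Delta_ra|\le8\Lambda_1^4|Qa|$ for $r\le1/(2\Lambda_1)$.
The lemma follows with $\Lambda=8\Lambda_1^4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:learned}}\label{app:main}

\subsection{Admissible Solvers}

In normalized time both solvers have the form $\hat a_{n+1}=M_n(Y_{t_{n+1}})\hat a_n$, with $M_n$ continuous.

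\begin{definition}\label{def:adm}
Such a solver is \textit{$\ell$-admissible} if, for every $n$ and $y\in\R^d$, there is a random continuous path $\xi$ on $[t_n,t_{n+1}]$ with
\[
\sup_t|\xi_t-y|\le\frac\ell2\sqrt{h_n},\qquad
\Big|\E\int_{t_n}^{t_{n+1}}(\xi_t-y)\,\rmd t\Big|\le h_n^2,\qquad
\big\|M_n(y)-\E\,\Phi_n[\xi]\big\|\le e^{-2T}h_nh .
\]
\end{definition}

The frozen-state solver is admissible for every $\ell$, with $\xi\equiv y$.
So is its implementation in Appendix~\ref{app:impl}.
Theorem~\ref{thm:learned} is thus a special case of the following.

\begin{theorem}\label{thm:adm}
Under Assumption~\ref{ass} and~\eqref{eq:eps}, every $100\Gamma$-admissible solver satisfies~\eqref{eq:main} on $\mathcal B$, outside an event of probability at most $\delta$.
\end{theorem}

\subsection{One Window}

Let $t_-<t_*$ be grid points with $t_*-t_-\le1$.
We consider two cases:
\begin{enumerate}
\item[(i)] $t_+=t_-+2\le T$, and $P$ is a fixed matrix with $\cond(P)\le e^{2T}$;
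\item[(ii)] $t_+=t_*$ and $P=I$.
\end{enumerate}
Let $Y$ be a Brownian bridge on $[t_-,t_+]$ with fixed endpoints.
Run an $\ell$-admissible solver on $[t_-,t_*]$ from a fixed vector $v$, and put
\[
Z_n=\Phi(t_-,t_n),\qquad v_n=Z_n^{-1}\hat a_n,\qquad\Pi=P\,\Phi(t_-,t_+).
\]
An exact solver would give $v_n=v$ for all $n$.
Let $\mathcal G$ be the event that $Y$ has oscillation at most $\ell$ on $[t_-,t_+]$, and that $|Y_t-Y_{t_n}|\le\frac\ell2\sqrt{h_n}$ on every step $[t_n,t_{n+1}]\subset[t_-,t_*]$.

\begin{proposition}\label{prop:window}
There is an absolute constant $C$ such that, if $\delta_0\in(0,\frac12]$ and $\eps_0:=(2dT\ell/\delta_0)^Ch\le1$, then
\[
\pr\Big(\mathcal G\ \text{ and }\ \max_n|\Pi(v_n-v)|>\eps_0|\Pi v|\Big)\le\delta_0 .
\]
\end{proposition}

\begin{proof}
We may assume $|v|=1$.
We may also assume that the endpoints are within $\ell$ of each other, since otherwise $\mathcal G$ is empty.
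Let $\mathcal F_n=\sigma(Y_t:t\le t_n)$.
The set
\[
\mathcal U_n=\big\{Z_n^{-1}E\,\hat a_n:\ E\in\mathcal E_{\sqrt{h_n}}(t_n,Y_{t_n})\big\}\subset\R^d
\]
is determined by $\mathcal F_n$.
Since $\|M_n\|\le e^{h_n}+h_n\le e^{2h_n}$, we have $|\hat a_n|\le e^2$.
By~\eqref{eq:15}, the vectors in $\mathcal U_n$ have length at most $2e^5$.

\textbf{Step 1: selecting few vectors.}
We maintain a list of vectors and its Gram matrix $G=\sum uu^\top$.
Initially the list is $e^{-2T}e_1,\dots,e^{-2T}e_d$.
At step $n$, as long as some $u\in\mathcal U_n$ has $u^\top G^{-1}u>1$, we append such a $u$.
To make the choice measurable, we take the first one in a fixed enumeration of the indices $i$ and of a countable dense set of pairs $(\xi,\xi')$.
This loses nothing, as $\Delta_r$ is continuous in $(\xi,\xi')$.

Each addition multiplies $\det G$ by $1+u^\top G^{-1}u>2$.
After $m$ additions,
\[
2^me^{-4Td}\le\det G\le(1+Cm)^d .
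\]
So there are at most $m_*=\lceil Cd^2T\rceil$ additions in total, however many steps there are.

Let $U_n$ be the $d\times(d+m_*)$ matrix whose columns are the list after step $n$, padded with zeros.
Put $G_n=U_nU_n^\top$ and $\kappa_n=U_n^\top G_n^{-1}$.
Then $\kappa_n$ is $\mathcal F_n$-measurable and $|\kappa_nu|^2=u^\top G_n^{-1}u$.
Consequently
\begin{equation}\label{eq:kappa}
|\kappa_nu|\le1\ \text{ for }u\in\mathcal U_n,\qquad\|\kappa_n\|\le e^{2T},\qquad U_{n'}\kappa_n=I\ \text{ for }n'\ge n.
\end{equation}
The last identity holds because the rows of $\kappa_n$ that correspond to later additions are zero.

\textbf{Step 2: the selected vectors are not stretched much.}
Take $\Lambda$ from Lemma~\ref{lem:key} with $\delta'=\delta_0/(2m_*)$.
For $C$ large, $\eps_0\le1$ implies $\sqrt h\le1/\Lambda$.
If $u=Z_n^{-1}E\hat a_n$ is appended at step $n$, then
\[
\Pi u=P\,\Phi(t_n,t_+)E\,\hat a_n,\qquad\Pi v_n=P\,\Phi(t_n,t_+)\,\hat a_n .
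\]
In case (ii),~\eqref{eq:15} gives $|\Pi u|\le2e^4|\Pi v_n|\le\Lambda|\Pi v_n|$ directly.

In case (i), consider the event that the $j$th addition occurs at step $n$ and $|Y_{t_n}-Y_{t_+}|\le\ell$.
It lies in $\mathcal F_n$, and given $\mathcal F_n$ the rest of $Y$ is a bridge of duration between $1$ and $2$.
On this event, Lemma~\ref{lem:key} gives $|\Pi u|\le\Lambda|\Pi v_n|$ with conditional probability at least $1-\delta'$.
For fixed $j$ these events are disjoint in $n$.
The total failure probability on $\mathcal G$ is therefore at most $m_*\delta'=\delta_0/2$.

The $d$ initial vectors satisfy $|\Pi u|\le e^{-2T}\cond(\Pi)|\Pi v|\le e^4|\Pi v|$.
Hence in both cases, on $\mathcal G$ and outside probability $\delta_0/2$,
\begin{equation}\label{eq:PiU}
\max_n\|\Pi U_n\|\le\sqrt{d+m_*}\;\Lambda\max_n|\Pi v_n| .
\end{equation}

\textbf{Step 3: the error has small coordinates.}
We have
\[
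v_{n+1}-v_n=Z_n^{-1}\big(\Phi_n[Y]^{-1}M_n(Y_{t_{n+1}})-I\big)\hat a_n .
\]
Use Definition~\ref{def:adm} at $y=Y_{t_{n+1}}$.
On $\mathcal G$, both $\xi$ and $Y$ stay within $\ell\sqrt{h_n}$ of $Y_{t_n}$ during the step.
After rescaling the two paths,~\eqref{eq:loop} applies to $\Phi_n[Y]^{-1}\Phi_n[\xi]$, with base point $(t_n,Y_{t_n})$ and $r=\sqrt{h_n}$.
Averaging over $\xi$ and using~\eqref{eq:kappa} gives
\[
\kappa_n(v_{n+1}-v_n)=H_n\int_{t_n}^{t_{n+1}}(Y_{t_{n+1}}-Y_t)\,\rmd t+\varrho_n,
\qquad|\varrho_n|\le\sqrt d\,h_n^2+\ell^4h_n^2+e^3h_nh .
\]
Here $H_n$ has columns $\kappa_nZ_n^{-1}\partial_iA(t_n,Y_{t_n})\hat a_n$, so it is $\mathcal F_n$-measurable with Frobenius norm at most $\sqrt d$.
The three terms bounding $\varrho_n$ come from the mean of $\xi$, from $\Delta_r$, and from $M_n-\E\Phi_n[\xi]$.

The integral equals $\int_{t_n}^{t_{n+1}}(t-t_n)\,\rmd Y_t$.
The bridge is a Brownian motion plus the drift $(Y_{t_+}-Y_t)/(t_+-t)$, whose norm has expected integral at most $\ell+3\sqrt d$.
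Doob's inequality for the Brownian part gives
\[
\E\max_n\Big|\sum_{j<n}H_j\int_{t_j}^{t_{j+1}}(t-t_j)\,\rmd Y_t\Big|\le h\sqrt d\,(2+\ell+3\sqrt d).
\]
So on $\mathcal G$, outside a further probability $\delta_0/2$,
\begin{equation}\label{eq:mart}
\max_n\Big|\sum_{j<n}\kappa_j(v_{j+1}-v_j)\Big|\le Cd\ell^4h/\delta_0 .
\end{equation}

\textbf{Step 4: conclusion.}
By~\eqref{eq:kappa},
\[
\Pi(v_n-v)=\Pi U_{n-1}\sum_{j<n}\kappa_j(v_{j+1}-v_j).
\]
For $C$ large,~\eqref{eq:PiU} and~\eqref{eq:mart} give $\max_n|\Pi(v_n-v)|\le\frac{\eps_0}2\max_n|\Pi v_n|$.
As $\eps_0\le1$, this forces $\max_n|\Pi v_n|\le2|\Pi v|$, and the claim follows.
\end{proof}

\subsection{All Windows}

\begin{proof}[Proof of Theorem~\ref{thm:adm}]
Let $\ell=100\Gamma$.
By the reflection principle, a Wiener process satisfies
\begin{equation}\label{eq:tail}
\pr\Big(\sup_{u\le h_n}|W_u|>\frac\ell4\sqrt{h_n}\Big)\le2d\,e^{-\ell^2/(32d)}\le\frac{\delta e^{-2T}}{4N}.
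\end{equation}
Also $\pr(\sup_{u\le T}|W_u|>\ell/4)\le8\sqrt{dT}/\ell\le\delta/4$.
On $\mathcal B$ the drift is at most $1$.
So on $\mathcal B$, outside probability $\delta/2$, the event $\mathcal G$ holds for every window at once.

Choose grid points $0=\tau_0<\dots<\tau_J=T$ with gaps at most $1$ and $J\le3T$.
This is possible since $h\le\frac12$.
Write $\hat a(\tau_j)$ for the numerical adjoint at $\tau_j$, and let $\delta_0=(\delta/(100T^2))^2$.
For each $j$ we use Proposition~\ref{prop:window} with $t_-=\tau_j$, $t_*=\tau_{j+1}$ and $v=\hat a(\tau_j)$:
\begin{itemize}
\item once in case (ii);
\item once in case (i), with $P=\Phi(\tau_j+2,\tau_k)$, for each $k$ such that $\tau_k\ge\tau_j+2$.
\end{itemize}

To justify one such use, let $\mathbb Q$ be the law of the SDE with its drift switched off on $(t_-,t_+)$.
Under $\mathbb Q$, given the path outside this interval, the path inside is a Brownian bridge in either direction of time, and $v$ and $P$ are fixed.
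So the failure event $\mathcal H$ of the proposition has $\mathbb Q(\mathcal H)\le\delta_0$.
The drift has linear growth, so Girsanov's theorem gives
\[
\frac{\rmd\pr}{\rmd\mathbb Q}=\exp\Big(\int b\cdot\rmd Y-\frac12\int|b|^2\Big),
\]
where the integrals run over this interval in the direction of sampling.
On $\mathcal B$, the square of this density is at most $e^2$ times the exponential supermartingale associated with $2b$.
By the Cauchy--Schwarz inequality, $\pr(\mathcal B\cap\mathcal H)\le e\sqrt{\delta_0}$.

There are at most $18T^2$ uses, so together they cost probability at most $\delta/2$.
Assume from now on that all their conclusions hold.
Note that $\eps_0\le\Gamma^{C'}h$ for an absolute constant $C'$.
By~\eqref{eq:eps} with $C$ large, we may assume $e^4J\eps_0\le1$.

Fix $k$ and put $X_j=\Phi(\tau_j,\tau_k)\hat a(\tau_j)$, so that $X_0=a(\tau_k)$ and $X_k=\hat a(\tau_k)$.
If $\tau_k\ge\tau_j+2$, case (i) says that $|X_{j+1}-X_j|\le\eps_0|X_j|$.
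For the other $j<k$, case (ii) and $\cond\Phi(\tau_{j+1},\tau_k)\le e^4$ give $|X_{j+1}-X_j|\le e^4\eps_0|X_j|$.
Therefore
\[
|\hat a(\tau_k)-a(\tau_k)|\le\big((1+e^4\eps_0)^J-1\big)|a(\tau_k)|\le CT\eps_0|a(\tau_k)|.
\]
Finally, let $t_n\in[\tau_k,\tau_{k+1}]$.
Propagators within this window have condition number at most $e^2$.
So $\Phi(\tau_k,t_n)\hat a(\tau_k)$ is within relative error $CT\eps_0$ of $a(t_n)$.
By case (ii), $\hat a_n$ is within relative error $e^2\eps_0$ of that vector.
Thus $|\hat a_n-a(t_n)|\le CT\eps_0|a(t_n)|$, which gives~\eqref{eq:main}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:sampler}}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\textbf{Regularity.}
In the original variables,
\[
b(s,y)=\frac{\int x\,e^{y\cdot x-s|x|^2/2}\,p_{\mathrm{data}}(\rmd x)}{\int e^{y\cdot x-s|x|^2/2}\,p_{\mathrm{data}}(\rmd x)}.
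\]
If $|\im s|<2/L$ and $|\im y|<2/\sqrt L$, the exponent has imaginary part at most $2R/\sqrt L+R^2/L<1$ in absolute value.
The real part of the denominator is then at least half the integral of the modulus of its integrand.
So $b$ is holomorphic there, with $|b|\le2R\le\sqrt L$.
Cauchy's estimate gives Assumption~\ref{ass} and~\eqref{eq:bounded}.

\textbf{Admissibility.}
The denominator is annihilated by $\partial_s+\frac12\Delta_y$.
Taking the gradient of its logarithm gives
\[
\partial_sb+\tfrac12\Delta_yb+(\partial_yb)\,b=0 .
\]
Hence $b$ is a bounded martingale along every solution of~\eqref{eq:sde}.

Now use normalized units.
Let $\zeta$ solve the SDE over one step, started from $y$ at the noisy end $t_{n+1}$.
By the martingale property, $\E\zeta_{t_n}=y+h_nb(t_{n+1},y)$.
The Jacobian $\partial\zeta_{t_n}/\partial y=\Phi_n[\zeta]^\top$ is bounded, so we may differentiate under the expectation:
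\[
\E\,\Phi_n[\zeta]=I+h_nA(t_{n+1},y)=M_n(y).
\]

Let $\xi=\zeta$ if the driving noise stays within $\frac\ell4\sqrt{h_n}$ of $0$ during the step, and let $\xi\equiv y$ otherwise.
Since $|b|\le1$, the first condition of Definition~\ref{def:adm} holds.
The truncation event is symmetric under $W\mapsto-W$, so only the drift contributes to $\E(\xi_t-y)$, and the second condition holds.
Finally, $\|\Phi_n[\zeta]-\Phi_n[\xi]\|\le2(e^{h_n}-1)\le4h_n$.
By~\eqref{eq:tail} and $h\ge1/N$,
\[
\|M_n(y)-\E\,\Phi_n[\xi]\|\le e^{-2T}h_n/N\le e^{-2T}h_nh .
\]
Thus Theorem~\ref{thm:adm} applies, and $\mathcal B$ always occurs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sampler}]
In normalized units, $b$ is bounded by $1$ and is $1$-Lipschitz in time and in space.
By Girsanov's theorem, the relative entropy of the grid states of~\eqref{eq:sde} with respect to those of~\eqref{eq:ddpm} is at most
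\[
\frac12\sum_n\int_{t_n}^{t_{n+1}}\E\,\big|b(t,Y_t)-b(t_{n+1},Y_{t_{n+1}})\big|^2\,\rmd t\le\frac T2\,(8h^2+2dh)\le5dTh .
\]
By Pinsker's inequality and~\eqref{eq:eps}, the total variation distance is at most $\delta$.
Couple the grid states optimally, and fill in the SDE between grid points from its conditional law.
When the states agree, the solver has the same output on both, and the relevant theorem applies.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Write $y=(y_1,y_2)$, and regard the adjoint as a function of $t=S-s$.
In all three examples it solves $\dot a_1=\varphi\,a_2$ and $\dot a_2=-a_2$, where $\varphi=\partial b_2/\partial y_1$.
Subscripts on $a$ and $\hat a$ denote coordinates in this appendix.

\textbf{(a)}
Take $b=(-1,\ \sin y_1-y_2)$, initial state $(S,0)$, and $\mathcal L=y_2-y_1/2$.
Without noise $y_1=t$, so $a_2=e^{-t}$ and $a_1=-\int_t^\infty e^{-u}\cos u\,\rmd u$.
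The final gradient has length at most $2e^{-S}$.
The frozen-state solver returns
\[
\hat a_1=-\frac12+(e^h-1)\operatorname{Re}\sum_{j=1}^Ne^{-(1-\mathrm i)jh}.
\]
Extending the sum to infinity changes this by at most $e^{-S}$, and gives
\[
-\frac12+(e^h-1)\Big(\frac1{2h}-\frac12+O(h)\Big)=-\frac h4+O(h^2).
\]
For small $h$, the relative error is therefore at least $he^S/10-1$.

\textbf{(b)}
Take $b=(0,\ e^{s-S}y_1-y_2)$, initial state $0$, and the same loss.
On every path $a=(-e^{-2t}/2,\ e^{-t})$.
Backpropagation returns
\[
\hat a_1=-\frac12+\sum_{j=0}^{N-1}he^{-(j+1)h}(1-h)^j\le-\frac12+\frac h{e^h-1+h}\le-\frac12+\frac2{4+h}\le-\frac h{10}.
\]
The relative error is at least $he^S/20-1$.

For both drifts, with the noise present, solving the linear equation for $y_2$ gives $\sup_s|b(s,y_s)|\le C(1+\sup_s|W_s|)$.
The right side has mean at most $C\sqrt S$, which proves the statement about $\mathcal B$.

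\textbf{(c)}
Let $\omega=e^{S/(2k+2)}$.
Take $b=(0,\ \omega^{-k-1}\sin(\omega y_1)-y_2)$, initial state $0$, and $\mathcal L=y_2$.
Then $y_1$ is a Brownian motion $B$, and the final gradient is
\[
a=(e^{-S/2}X,\ e^{-S}),\qquad X=\omega\int_0^Se^{s-S}\cos(\omega B_s)\,\rmd s .
\]
Deleting the sine term from the drift changes the law of the path by $O(\sqrt S\,e^{-S/2})$ in total variation, by Girsanov's theorem.
We compute under the modified law, in which $y_2$ is independent of $B$, and keep the same formula for $a$.

It\^o's formula for $e^{s-S}\cos(\omega B_s)$ shows that, as $S\to\infty$,
\[
X=-2\int_0^Se^{s-S}\sin(\omega B_s)\,\rmd B_s+o(1)\qquad\text{in }L^4 .
\]
So $\E X^2\to1$ and $\E X^4\le C$, whence $\E|X|\ge c_1$ for an absolute $c_1>0$.
If $|\hat a-a|\le|a|/2$ and $|X|>e^{-S/2}$, then $\hat a_1$ and $X$ have the same sign.
If the estimator succeeds with probability $1-c$, with $c$ small, it follows that
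\[
\E[X\operatorname{sign}\hat a_1]\ge\E|X|-2e^{-S/2}-2\|X\|_2\sqrt{c+o(1)}\ge c_1/2 .
\]

On the other hand, given the grid states, $B_s$ is Gaussian with variance at least half the distance $x$ from $s$ to the grid.
The conditional mean of $\cos(\omega B_s)$ is thus at most $e^{-\omega^2x/4}$ in absolute value.
This integrates to at most $8/\omega^2$ over each step.
Hence $\E[X\operatorname{sign}\hat a_1]\le8N/\omega$, and $N\ge c_1\omega/16$. \qed

\section{Implementation Details}\label{app:impl}

In normalized time, a frozen-state step solves $\dot u=\tilde Au$ on $[0,h_n]$, where $\tilde A(t)=A(t_n+t,Y_{t_{n+1}})$.
Let $q=\lceil\log_2(10Ne^{2T})\rceil$, and let $\mathcal P_q$ be polynomial interpolation at the $q$ Chebyshev nodes of $[0,h_n]$.
Starting from $u^{(0)}\equiv u(0)$, iterate
\[
u^{(j+1)}(t)=u(0)+\int_0^t\mathcal P_q\big[\tilde A\,u^{(j)}\big],
\]
and return $u^{(q)}(h_n)$.
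The result is linear in $u(0)$ and costs $q^2$ vector-Jacobian products.

To bound the error, let $|u(0)|=1$.
By~\eqref{eq:eps} we have $h\le\frac14$ and $qh\le\frac12$.
The function $\tilde Au$ is holomorphic and bounded by $e$ on the unit disc, so Hermite's formula bounds its interpolation error by $4\cdot3^{-q}$.
The Lebesgue constant of $\mathcal P_q$ is at most $q$.
The uniform errors $\eta_j=\sup|u^{(j)}-u|$ therefore satisfy
\[
\eta_0\le2h_n,\qquad\eta_{j+1}\le\tfrac12\eta_j+4h_n3^{-q}.
\]
Hence $\eta_q\le10h_n2^{-q}\le e^{-2T}h_n/N\le e^{-2T}h_nh$.
The implemented solver thus satisfies Definition~\ref{def:adm} with $\xi\equiv y$.

\end{document}
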